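# A Generalized-Flow Characterization of Stabilizability over Multi-Hop Networks with Random and Malicious Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure stabilization of a noise-free discrete-time linear plant over a network of finite-rate point-to-point links is studied. Each link loses packets at random and is also jammed, subject only to its own long-run attack rate. The attackers may coordinate and observe the state. For networks with link acknowledgments and unrestricted processing at the nodes, we prove that the plant is stabilizable if and only if its entropy is below the value of a generalized maximum flow. In this flow, random losses scale the capacities and attacks act as gains. The value can be smaller than the minimum cut of the average link rates by a factor exponential in the number of hops. If the relays have bounded memory, the threshold is a minimum-cost flow, with the borderline case left open. Without acknowledgments, a fraction of the generalized flow that depends only on the largest attack rate remains attainable, up to a lower-order term. This fraction cannot be improved uniformly over networks.

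## 1. Introduction

A feedback loop that is closed over several relays is exposed to failures on every hop. Some failures are caused by noise and admit a probabilistic description. Others are caused by jammers, about whom little may be known beyond how often they can afford to act.

Cetinkaya, Ishii, and Hayakawa [1], building on [2], gave a common framework for both kinds of failure. They bound the failure ratio of a path by the sum of the ratios of its links, bound that of a network by its best path, and sharpen these bounds under independence. This gives a sufficient stability condition for a fixed feedback gain and immediate forwarding. Their stated aim is a nonconservative description of the network under coordinated attacks.

Our goal is to find the limit that the network itself imposes. Given the topology, bit rates, loss probabilities, and attack rates, which plants can be stabilized by *some* protocol?

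For one channel, the data-rate theorem compares the capacity with the entropy $h$ of the plant, the sum of the logarithms of its unstable eigenvalue moduli [3, 4, 5]. Sufficient bit rates for one channel under denial-of-service were obtained in [6, 7]. For networks with random losses only, both capacity and stabilizability are governed by cuts [8, 9]. One might therefore expect the answer to be the minimum cut of the average link rates.

For the attacks of [1], this is false. Consider two one-bit links in series, each with attack rate $w$. An attacker on the second link may stay silent until time $(1-w)T$ and then jam until time $T$. Only what the relay holds at time $(1-w)T$ can then reach the actuator by time $T$, and the first link may have supplied just $(1-w)^2T$ bits. Thus an attack on one link also wastes the capacity of the links upstream.

We show that this effect determines the exact answer on every graph. Let link $e$ have bit rate $c_e$, loss probability $p_e$, and attack rate $w_e$. Let $F$ be the maximum flow that reaches the actuator when link $e$ accepts at most $c_e(1-p_e)$ units and delivers a fraction $1-w_e$ of what it accepts. The plant is noise-free, as in [1], and the actuator is allowed to decode and predict.

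- With link acknowledgments, the plant is stabilizable if and only if $h<F$ (Theorem 3.2). Fixed routes suffice. The worst attack is a schedule that can be drawn up without knowing the protocol or the state.
- With acknowledgments and bounded relay memory, the threshold is a minimum-cost flow $F_0\le F$, in which attack rates add along paths as they do in [1] (Theorem 4.1).
- Without acknowledgments, $h<\eta F-O(\sqrt F)$ suffices. Here $\eta$ depends only on the largest attack rate, and the implied constant also depends on the number of links. No larger factor is valid for all networks (Theorem 5.1).

Several of our tools are classical. Encoding the initial state and counting volumes come from the data-rate literature [3, 4], and signalling through the plant from [10]. Cuts that move in time go back to [11], and the last-idle-time argument is standard in network calculus [12]. Generalized flows are a well-studied optimization problem [13]. Flow bounds of the type $F_0$ arise when only the marginal laws of the capacities are known [14].

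Section 5 uses random relay maps in the manner of [15, 8]. Its layering of separately coded messages and its entropy argument adapt ideas from priority encoding and single-link streaming [16, 17, 18]. Single-link codes that protect every prefix are studied in [19], where a rate loss of roughly square-root order appears. To our knowledge, the connection between attack budgets and generalized flows is new, as are the three theorems above.

Section 2 sets up the control problem. Section 3 proves the main theorem. Sections 4 and 5 treat bounded memory and the absence of acknowledgments. Section 6 gives examples, and Section 7 concludes. Two technical proofs are in the appendices.

We write $\log$ for the base-2 logarithm, $z^+=\max\{z,0\}$, and $\vee$ for the or-operation. Given finitely many proportions $\alpha_i$ with sum at most one, an *interleaving* assigns the positions of a sequence to classes so that class $i$ gets $\alpha_iN+O(1)$ of the first $N$ positions. One is obtained by adding a class for the remainder and sorting the pairs $(i,k)$ by $k/\alpha_i$.

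## 2. Control over Finite-Rate Multi-Hop Networks

### 2.1. Plant, Network, and Failure Models

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{2.1}$$
with $(A,B)$ stabilizable. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, we assume that
$$h\triangleq\sum_{i=1}^n(\log|\lambda_i|)^+>0.$$

The network is a finite directed graph $G=(V,E)$, possibly with cycles. The sensor node $s$ observes $x(t)$, and the actuator node $d\ne s$ chooses $u(t)$. The other nodes are relays. At least one path leads from $s$ to $d$. A remote controller, with separate networks for measurements and inputs as in [1], is one of the relays.

In slot $t$, the tail of link $e$ sends a word of $c_e\in\mathbb N$ bits. At time $t+1$ the head receives this word if $l_e(t)=0$, and an erasure symbol if $l_e(t)=1$. Corrupted words are thus assumed to be detected. In a network *with acknowledgments*, the tail also learns $l_e(t)$ at time $t+1$.

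A *protocol* specifies the outgoing words of every node, and the input $u(t)$, as measurable functions of the history of the node concerned. The functions may also depend on a shared random key that is independent of $x_0$. The protocols we construct use no key.

**Definition 2.1.** Let $p_e,w_e\in[0,1)$. A failure process is *admissible* if $l_e=r_e\vee a_e$ for every link, where $r_e,a_e$ are binary processes with the following property. For some filtration $\{\mathcal F^e_t\}$, the variable $a_e(t)$ is $\mathcal F_t^e$-measurable, $r_e(t)$ is $\mathcal F_{t+1}^e$-measurable, and almost surely
$$\mathbb P[r_e(t)=1\mid\mathcal F_t^e]\le p_e\quad(t\ge1),\qquad \limsup_{k\to\infty}\frac1k\sum_{t<k}a_e(t)\le w_e.\tag{2.2}$$
The plant is *stabilizable over the network* if one protocol gives $x(t)\to0$ almost surely for every $x_0$ and every admissible failure process.

Here $r_e$ describes random losses and $a_e$ describes attacks. The first condition covers the hidden Markov class $\Gamma_{p_0,p_e}$ of [1], when the chain is Markov with respect to the filtration. The second covers the class $\Lambda_{w_e}$ of [1], and also its class $\Pi_{\kappa,w_e}$, defined by
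$$\sum_{t<k}a_e(t)\le\kappa+w_ek\quad\text{for all }k.$$
No independence between links is assumed. An attacker may know the state, the protocol, and the words being sent. It may not foresee the random loss in the current slot of its own link.

We put
$$\gamma_e\triangleq1-w_e,\qquad \bar c_e\triangleq c_e(1-p_e).$$
For real $\tau$ and $T$, let $S_e(\tau,T)$ be the number of slots $t\in[\tau,T)$ with $l_e(t)=0$.

**Lemma 2.2.** *For an admissible failure process, almost surely,*
$$S_e(\tau,T)\ge(1-p_e)(\gamma_eT-\tau)-o(T)\quad\text{uniformly in }\tau\in[0,T].\tag{2.3}$$

*Proof.* The variables $\xi_e(t)=(1-a_e(t))\big(r_e(t)-\mathbb E[r_e(t)\mid\mathcal F^e_t]\big)$ are martingale differences bounded by one. For $t\ge1$,
$$1-l_e(t)\ge(1-p_e)(1-a_e(t))-\xi_e(t).\tag{2.4}$$
Sum over $[\tau,T)$. This interval contains at most $w_eT+o(T)$ attacks, and $\max_{k\le T+1}|\sum_{t<k}\xi_e(t)|=o(T)$ by the martingale strong law. ∎

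In (2.3), the factor $1-p_e$ multiplies both ends of the interval, whereas $\gamma_e$ multiplies only one. This asymmetry is the source of the gains in Section 3.

### 2.2. Stabilization and the Delivery of Bits

Suppose that $s$ is given an infinite binary sequence at time zero. A protocol *streams at rate $R$* if, for every sequence and every admissible failure process, almost surely $d$ has a correct guess of the first $\lfloor Rt\rfloor$ bits at all sufficiently large times $t$.

**Lemma 2.3.** *If some protocol streams at a rate $R>h$, then the plant is stabilizable over the network, and the state converges exponentially. This remains true if the streaming protocol uses error-free finite messages from $d$ to $s$ with a delay of one step.*

*Proof.* Work in real Jordan coordinates, with $\lambda_i$ an eigenvalue of the block containing coordinate $i$. Let $\epsilon=(R-h)/(2n)$ and $R_i=(\log|\lambda_i|)^++2\epsilon$, so that $\sum_iR_i=R$.

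The sensor first streams, in unary, the least integer $j\ge0$ with $\|x_0\|_\infty<2^j$. It continues with the binary digits of the numbers $(x_{0,i}+2^j)/2^{j+1}$, interleaved in the proportions $R_i/R$. The actuator obtains estimates $\hat x_0(t)$ whose $i$th coordinate has error $O(2^{-R_it})$. Hence $\|A^t(x_0-\hat x_0(t))\|=O(2^{-\epsilon t})$.

Choose $K$ with $A+BK$ Schur stable, and apply
$$u(t)=K\Big(A^t\hat x_0(t)+\sum_{k<t}A^{t-1-k}Bu(k)\Big)+\tilde u(t),\qquad\|\tilde u(t)\|\le2^{-t}.$$
Then
$$x(t+1)=(A+BK)x(t)-BKA^t(x_0-\hat x_0(t))+B\tilde u(t),$$
so $x(t)\to0$ exponentially.

If no return messages are needed, take $\tilde u=0$. Otherwise note that $B\ne0$, and fix a row $B_i\neq0$. To send message number $j$, the actuator chooses $\tilde u(t)$ so that $B_iu(t)$ lies in the dense set $\mathbb Q+j\sqrt2$. These sets are disjoint, and the sensor reads $B_iu(t)$ from $x(t+1)-Ax(t)$. ∎

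The next lemma works in the opposite direction.

**Lemma 2.4.** *Fix a protocol, its key, and the failure sequences. Suppose that, for every $T$ in an infinite set $\mathcal T\subset\mathbb N$, the sequence $(u(0),\dots,u(T-1))$ takes at most $2^{hT-T^{3/5}}$ values as $x_0$ ranges over $\mathbb R^n$. Then $\|x(T)\|\to\infty$ along $\mathcal T$ for Lebesgue-almost every $x_0$.*

*Proof.* Project onto the invariant subspace of the eigenvalues outside the unit circle, along its spectral complement. On this subspace $A$ has determinant of modulus $2^h$. For a fixed input sequence, the initial states in a given ball for which $\|x(T)\|\le T$ therefore have measure at most $CT^n2^{-hT}$. The union over all input sequences has measure at most $CT^n2^{-T^{3/5}}$. This bound is summable, so the Borel–Cantelli lemma applies. ∎

## 3. Stabilizability under Random and Malicious Link Failures

### 3.1. Generalized Flows and Their Cuts

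Let $P=(e_1,\dots,e_m)$ range over the simple paths from $s$ to $d$. For a given path we write
$$g_j=\prod_{i>j}\gamma_{e_i}\quad(0\le j\le m),\qquad g_{P,e_j}=g_{j-1}.$$
If each link delivers the fraction $\gamma_e$ of its inflow, then $y/g_{P,e}$ units must enter $e$ for $y$ units to arrive along $P$. The generalized maximum flow is
$$F\triangleq\max\Big\{\sum_Py_P:\ y\ge0,\ \sum_{P\ni e}\frac{y_P}{g_{P,e}}\le\bar c_e\ \text{ for all }e\Big\}.\tag{3.1}$$
It is positive, and some optimal solution uses at most $|E|$ paths. Let $\Theta$ be the set of $\theta\in[0,1]^V$ with $\theta_s=0$ and $\theta_d=1$. The following form of duality is standard.

**Lemma 3.1.** *We have*
$$F=\min_{\theta\in\Theta}\ \sum_{e=(v,v')}\bar c_e\,(\gamma_e\theta_{v'}-\theta_v)^+.\tag{3.2}$$

*Proof.* The dual of (3.1) minimizes $\sum_e\bar c_ez_e$ over $z\ge0$, subject to $\sum_{e\in P}z_e/g_{P,e}\ge1$ for all $P$.

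Take $\theta\in\Theta$ and a path with nodes $v_0,\dots,v_m$. The terms
$$\frac{\gamma_{e_j}\theta_{v_j}-\theta_{v_{j-1}}}{g_{j-1}}=\frac{\theta_{v_j}}{g_j}-\frac{\theta_{v_{j-1}}}{g_{j-1}}$$
sum to one. So $z_e=(\gamma_e\theta_{v'}-\theta_v)^+$ is dual feasible.

Conversely, let $z$ be dual optimal. Assign a value to each walk from $s$ by starting at $0$ and applying $\vartheta\mapsto(\vartheta+z_e)/\gamma_e$ on each link. These maps are increasing and never decrease a nonnegative argument, so cycles do not lower the value. Let $\theta_v$ be the smaller of $1$ and the least value of a walk to $v$, with $\theta_v=1$ if there is none. Dual feasibility gives $\theta_d=1$, and by construction $\gamma_e\theta_{v'}-\theta_v\le z_e$. ∎

Thus $F$ is the value of a linear program with $|V|+|E|$ variables. Restricting $\theta$ to $\{0,1\}^V$ gives the ordinary minimum cut $F_{\rm cut}$ of the average rates $\gamma_e\bar c_e$. Hence $F\le F_{\rm cut}$.

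### 3.2. The Exact Threshold

**Theorem 3.2.** *The plant (2.1) is stabilizable over a network with acknowledgments if and only if $h<F$. More precisely:*

*(a) If $h<F$, a store-and-forward protocol with fixed routes makes the state converge exponentially, almost surely, for every $x_0$ and every admissible failure process.*

*(b) If $h\ge F$, there is an admissible failure process, with independent Bernoulli losses and a deterministic attack schedule, under which every protocol gives $\limsup_t\|x(t)\|=\infty$ almost surely for almost every $x_0$. If $h>F$, the schedule can be chosen with $a_e\in\Pi_{0,w_e}$ for every $e$.*

*Proof of (a).* Let $y$ solve (3.1), and choose an integer $L$ with $FL/(L+1)>h$. Split the sequence to be streamed into one substream for each path, interleaved in the proportions $y_P/F$.

*Sharing a link.* The tail of each link repeats its current word until that word is acknowledged. Both ends then agree on the sequence of delivered bits. Interleave the positions of this sequence so that path $P$ gets the proportion $y_P/(g_{P,e}\bar c_e)$, which is possible by (3.1). Each path now has a private error-free pipe on each of its links. By Lemma 2.2, the pipe of $P$ on $e$ delivers at least
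$$\frac{y_P}{g_{P,e}}(\gamma_eT-\tau)-o(T)\tag{3.3}$$
bits during $[\tau,T)$, uniformly in $\tau$.

*Forwarding.* Each node keeps a first-in first-out queue for each path through it. A pipe carries frames of $L+1$ bits, and a frame is formed when its first bit is needed for a word. If the queue holds at least $L$ bits, the frame consists of a flag $1$ and the $L$ oldest bits. Otherwise it is a dummy frame with flag $0$. At any time, only $O(1)$ bits of formed frames are undelivered.

*Progress along a path.* Fix $P$ and put $\sigma=y_PL/(L+1)$. Let $N_j(T)$ be the number of substream bits that have reached the head of $e_j$ by time $T$. We claim that
$$N_j(T)\ge\frac{\sigma T}{g_j}-o(T).\tag{3.4}$$
If no dummy frame is formed on $e_j$ before time $T$, this is (3.3) with $\tau=0$, because $g_{j-1}=\gamma_{e_j}g_j$. This is always the case for $j=1$.

Otherwise let $\tau<T$ be the last time at which a dummy frame is formed. At time $\tau$, all but $O(1)$ of the $N_{j-1}(\tau)$ bits have crossed $e_j$. All frames formed in $(\tau,T)$ carry data. By (3.3) and induction on $j$,
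$$N_j(T)\ge\frac{\sigma\tau}{g_{j-1}}+\frac{\sigma}{g_{j-1}}(\gamma_{e_j}T-\tau)-o(T)=\frac{\sigma T}{g_j}-o(T).$$
This proves (3.4).

Since $g_m=1$, every substream reaches $d$ in order and at its own rate $\sigma$. The protocol therefore streams at every rate below $FL/(L+1)$, and Lemma 2.3 applies. ∎

For part (b) we need a cut that passes each node at a different time, and a way to repeat an attack within its budget.

**Lemma 3.3.** *Fix a protocol, its key, and the failure sequences. Let $t_v\in\{0,\dots,T\}$ for $v\in V$, with $t_s=0$ and $t_d=T$. As $x_0$ varies, $(u(0),\dots,u(T-1))$ takes at most $2^N$ values, where*
$$N=\sum_{e=(v,v')}c_e\,S_e(t_v,t_{v'}).$$

*Proof.* Suppose that two initial states produce the same word in every successful slot of $[t_v,t_{v'})$, on every link $(v,v')$. We show by induction on $t$ that each node $v\ne s$ has the same history in both runs at all times $t\le t_v$.

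The histories are empty at time zero, and erasures and acknowledgments agree throughout. Consider a word delivered to $v'$ from $v$ in a slot $t<t_{v'}$. If $t<t_v$, then $v\ne s$, and the word agrees by induction. If $t\ge t_v$, it agrees by assumption. Taking $v=d$ shows that the $N$ bits determine the inputs. ∎

From now on, let $T_0=0$ and $T_i=2^{i^2}$ for $i\ge1$. Then $T_{i-1}=o(T_i)$.

**Lemma 3.4.** *Let $t^i\le T_i$ be nonnegative integers. The attack that jams link $e$ on the intervals $[\gamma_et^i+T_{i-1},\,t^i)$, $i\ge1$, belongs to $\Pi_{0,w_e}$.*

*Proof.* It is enough to count the attacks before time $k$ when slot $k-1$ is jammed, say by the $i$th interval. Then $k\le t^i\le T_i$. Later intervals contribute nothing, and earlier ones contribute at most $T_{i-1}$. The $i$th interval contributes at most $k-\gamma_et^i-T_{i-1}\le w_ek-T_{i-1}$. ∎

*Proof of Theorem 3.2(b).* Let $\theta$ attain (3.2), and put $t_v^i=\lfloor\theta_vT_i\rfloor$. Let the $r_e(t)$ be Bernoulli variables with parameter $p_e$, independent of each other and of the key. For every $i\ge1$, jam link $e=(v,v')$ on
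$$[\gamma_et^i_{v'}+\Delta_i,\ t^i_{v'}),\qquad\Delta_i=\begin{cases}T_{i-1},&h>F,\\-T_i^{2/3},&h=F.\end{cases}\tag{3.5}$$

For $h>F$, this attack lies in $\Pi_{0,w_e}$ by Lemma 3.4. For $h=F$, nothing is jammed if $\theta_{v'}=0$. If $\theta_{v'}>0$, the second choice of $\Delta_i$ adds $o(T_i)$ slots to the first, all near time $\gamma_e\theta_{v'}T_i$. The added slots have density zero, so (2.2) holds.

Apply Lemma 3.3 with the times $t_v^i$, and call the resulting count $N_i$. The unjammed slots of $[t^i_v,t^i_{v'})$ lie in $[t^i_v,\gamma_et^i_{v'}+\Delta_i)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $i$,
$$N_i\le\sum_{e=(v,v')}\bar c_e\big((\gamma_e\theta_{v'}-\theta_v)T_i+\Delta_i\big)^++T_i^{3/5}.$$
If $h>F$, the right side is $FT_i+o(T_i)$. If $h=F$, at least one term of (3.2) is positive, so for large $i$ the right side is at most $FT_i-bT_i^{2/3}+T_i^{3/5}$ with some $b>0$. In both cases $N_i\le hT_i-T_i^{3/5}$ for large $i$. Lemma 2.4 and Fubini's theorem complete the proof. ∎

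The schedule (3.5) is a blackout that rolls from the sensor to the actuator. The dual variable $\theta_v$ is the fraction of the horizon after which information reaching $v$ is too late to matter. The schedule uses no observations. Consequently, state-dependent attacks such as those considered in [1] cannot lower the threshold any further.

Theorem 3.2 also determines the best rate of convergence.

**Corollary 3.5.** *Let $(A,B)$ be controllable and $\alpha\ge0$. Over a network with acknowledgments, some protocol guarantees $2^{\alpha t}x(t)\to0$ almost surely, for all $x_0$ and all admissible failure processes, if and only if*
$$\sum_{i=1}^n(\log|\lambda_i|+\alpha)^+<F.$$

*Proof.* The variables $2^{\alpha t}x(t)$ and $2^{\alpha t}u(t)$ satisfy (2.1) with the pair $(2^\alpha A,2^\alpha B)$. Apply Theorem 3.2 to this pair. ∎

**Remark 3.6.** The denial-of-service model of [20, 6] restricts attacks on every interval. In discrete time, its duration constraint reads $\sum_{\tau\le t<T}a_e(t)\le\kappa+w_e(T-\tau)$, and we take $\kappa\ge1$. Under this constraint, (2.4) gives
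$$S_e(\tau,T)\ge(1-p_e)\gamma_e(T-\tau)-o(T).$$
The proof of Theorem 3.2(a), with unit gains and capacities $\gamma_e\bar c_e$, then shows that $h<F_{\rm cut}$ suffices. Evenly spaced attacks and a minimum cut in Lemma 3.3 rule out $h>F_{\rm cut}$. The two attack models therefore have the same threshold on a single link, but can have very different thresholds on a network.

## 4. Stabilizability with Bounded Relay Memory

The queues in the protocol of Section 3 can grow linearly in time. We now determine what is lost if they cannot.

A protocol has *bounded relays* if there is an $M$ such that every relay keeps a state of at most $M$ bits, with a fixed initial value. The words it sends in slot $t$ depend only on its state, on $t$, and on the key. Its next state depends on these and on the outcomes of slot $t$ on its links. The sensor and the actuator remain unrestricted.

Consider the minimum-cost flow problem
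$$F_0\triangleq\max\Big\{\sum_Py_P\Big(1-\sum_{e\in P}w_e\Big):\ y\ge0,\ \sum_{P\ni e}y_P\le\bar c_e\ \text{ for all }e\Big\}.\tag{4.1}$$
Its dual constraints are $\sum_{e\in P}(z_e+w_e)\ge1$. Arguing as in Lemma 3.1, with $\theta_v$ the distance from $s$ for the lengths $z_e+w_e$ truncated at one, we get
$$F_0=\min_{\theta\in\Theta}\ \sum_{e=(v,v')}\bar c_e\,(\theta_{v'}-\theta_v-w_e)^+.\tag{4.2}$$
Comparison with (3.2) shows that $F_0\le F$.

**Theorem 4.1.** *Consider a network with acknowledgments. If $h<F_0$, a protocol with bounded relays stabilizes the plant. If $h>F_0$, no such protocol does, even when the attacks are restricted to $\Pi_{0,w_e}$.*

*Proof.* *Necessity.* Let the relays have $M$ bits of memory, and let $\theta$ attain (4.2). Divide time into periods of length $L$, and put $t_v=\lfloor\theta_vL\rfloor$. In each period $[kL,(k+1)L)$ with $k\ge1$, jam link $e=(v,v')$ in $\min\{\lfloor w_eL\rfloor,(t_{v'}-t_v)^+\}$ slots of $[kL+t_v,kL+t_{v'})$. Since the first period is free of attacks, $a_e\in\Pi_{0,w_e}$. Let the random losses be independent Bernoulli variables as before.

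Apply the induction of Lemma 3.3 within one period. It shows that the history of $d$ at time $(k+1)L$ is determined by three items:

- the history of $d$ at time $kL$;
- the relay states at time $kL$;
- the words delivered on each link $(v,v')$ during $[kL+t_v,kL+t_{v'})$.

By the strong law, the logarithm of the number of input sequences up to time $T=kL$ is almost surely at most
$$\Big(F_0+\frac{M|V|+2\sum_ec_e}{L}\Big)T+o(T).$$
If $h>F_0$, choose $L$ so that the bracket is below $h$, and apply Lemma 2.4.

*Sufficiency.* Let $y$ solve (4.1). Divide time into blocks of length $L$, and call a string of $\ell=\lceil\sqrt L\rceil$ bits a *symbol*. The constants in the $O(\cdot)$ terms below do not depend on $L$.

Share each link as in Section 3, now in the proportions $y_P/\bar c_e$, and restart the interleaving in every block. In each block the sensor launches a batch of $n_P=\lfloor y_PL/(\ell+1)\rfloor$ symbols on each path, with a flag $1$ in front of every symbol. A relay stores the complete flagged symbols that it receives in one block. It sends them in order in the next block, followed by zeros, and discards whatever has not been delivered when that block ends. The relays are therefore bounded, and $d$ receives an initial segment of each batch.

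Define the deficit of link $e$ in block $k$ by
$$D_e(k)=\Big(L-\frac{S_e(kL,(k+1)L)}{1-p_e}\Big)^+.$$
Of the batch launched on $P$ in block $k$, at least
$$\frac{y_P}{\ell+1}\Big(L-\sum_{j=1}^mD_{e_j}(k+j-1)\Big)-O(1)\tag{4.3}$$
symbols arrive.

Let $\Xi_e(k)$ be the sum of $\xi_e(t)$ over block $k$. By (2.4), for $k\ge1$, the deficit $D_e(k)$ is at most the number of attacks in the block plus $|\Xi_e(k)|/(1-p_e)$. Also $\mathbb E[\,|\Xi_e(k)|\mid\mathcal F^e_{kL}]\le\sqrt L$. By the martingale strong law, the long-run average of $D_e$ is almost surely at most $w_eL+O(\sqrt L)$. Summing (4.3) over the paths, we see that symbols reach $d$ at a long-run rate of at least $F_0-O(L^{-1/2})$ bits per slot.

It remains to turn these symbols into an ordered stream. At the start of every block, $d$ reports the lengths of the segments it has just received, using the return messages of Lemma 2.3. The batches that are being launched or are not yet reported contain at most $I=(|V|+1)\sum_Pn_P$ symbols.

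Cut the stream into generations of $Q=LI$ symbols, and encode each with a Reed–Solomon code of length $Q+I$. This is possible because $2^\ell\ge Q+I$ for large $L$. The sensor fills new batches with the lowest-numbered code symbols of the current generation that are neither reported as delivered nor in an unreported batch. It moves to the next generation at the first block by which $Q$ symbols have been reported as delivered. Until then, enough code symbols are available.

These choices depend only on the reports, so $d$ knows the identity of every symbol it receives. Each generation accounts for at most $Q+I$ delivered symbols, and every generation before the current one is decoded. The streaming rate thus differs from the symbol rate by a factor of at least $L/(L+1)$. For large $L$ it exceeds $h$, and Lemma 2.3 applies. ∎

Note that $F_0>0$ exactly when $\min_P\sum_{e\in P}w_e<1$. This minimum is the network failure ratio obtained in [1] when all failures are attacks. Thus the additive law of [1] describes a real limitation of all protocols with bounded relays. Growing buffers replace it by a multiplicative law, under which every connected network has a positive threshold.

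## 5. Stabilizability without Acknowledgments

Fix $w\in(0,1)$ with $w_e\le w$ for all $e$, and put $\gamma=1-w$. Let $\eta=\eta(w)$ be the root in $(0,1)$ of
$$\frac1\eta-1+\ln\eta=\ln\frac1\gamma.\tag{5.1}$$
The root exists and is unique, since the left side decreases from $\infty$ to $0$. For small $w$ we have $\eta=1-\sqrt{2w}+O(w)$. Numerically, $\eta(0.01)\approx0.87$ and $\eta(0.1)\approx0.65$.

**Theorem 5.1.** *(a) The plant is stabilizable over a network without acknowledgments if*
$$h<\eta F-C\sqrt F,\qquad C=\frac1{1-\eta}+12|E|^2.$$

*(b) For every $\epsilon>0$ there is an $m$ with the following property. Consider a path of $m+1$ links with $p_e=0$ and $w_e=w$. Let its last link have any rate $c$, and let the other links have rates at least $c/\gamma^m$, so that $F=\gamma c$. Then no scalar plant with $h\ge(\eta+\epsilon)F$ is stabilizable over this path without acknowledgments, even when the attacks are restricted to $\Pi_{0,w}$.*

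For part (a) we use the following block code, whose existence is proved in Appendix A. Fix a path $(e_1,\dots,e_m)$, a number $\beta>0$, and a deadline $D$. Define
$$b_j=\Big\lfloor\frac{\beta}{(1-p_{e_j})g_{j-1}}\Big\rfloor,\qquad\mathcal W_j=[\eta g_{j-1}D,\ g_jD).$$
Fix $\delta>0$ with $\delta\sum_jb_j\le1/2$. Call a failure pattern on the path *good* if
$$S_{e_j}(\tau,T)\ge(1-p_{e_j})(\gamma_{e_j}T-\tau)-\delta D\quad\text{for all }j\text{ and }0\le\tau\le T\le D.\tag{5.2}$$

**Lemma 5.2.** *Suppose $\nu\triangleq\beta(1-\eta)-6m>0$. For all large $D$, there is a code without acknowledgments that uses $b_j$ bits of link $e_j$ in each slot of $\mathcal W_j$, and conveys $\lfloor\nu D\rfloor$ bits to $d$ by time $\lceil D\rceil$ under every good pattern.*

*Proof of Theorem 5.1(a).* The hypothesis forces $F\ge1$. Let $y$ solve (3.1) with at most $|E|$ paths. Put
$$J=\lceil\sqrt F\rceil,\qquad q=1+\frac1J,\qquad\chi=\frac{1-\eta}{\eta}=\ln\frac1{\gamma\eta},\qquad\beta_P=\frac{y_P}{(J+1)\chi+1}.$$
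Let $\nu_P$ be the value of $\nu$ for path $P$ and $\beta=\beta_P$. On each path with $\nu_P>0$, run the code of Lemma 5.2 for all large deadlines $D_k=q^k$.

The endpoints of $\mathcal W_j$ have ratio $1/(\eta\gamma_{e_j})\le e^\chi$, and $\ln q\ge1/(J+1)$. So a slot lies in $\mathcal W_j$ for at most $(J+1)\chi+1$ values of $k$. Path $P$ therefore uses at most $y_P/((1-p_e)g_{P,e})$ bits of link $e$ in each slot. By (3.1), all the codes fit into $c_e$ bits.

Split the stream among these paths in proportion to $\nu_P$. The $k$th code on a path repeats the first $\lceil\sqrt{D_k}\rceil$ bits of its substream, and uses its remaining space for the next new bits. For each bit, $d$ keeps the most recently decoded value.

By Lemma 2.2, almost surely the pattern is good for all large $k$. Only finitely many codes are decoded wrongly, and the repetitions eventually correct their bits. For $\lceil D_k\rceil\le t<\lceil D_{k+1}\rceil$, path $P$ has therefore delivered $\nu_PD_{k+1}/(q-1)-o(t)\ge\nu_PJt-o(t)$ correct initial bits. The protocol streams at every rate below
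$$J\sum_P\nu_P^+\ \ge\ \eta F\,\frac{J}{J+(1-\eta)^{-1}}-6J|E|^2\ \ge\ \eta F-C\sqrt F.$$
Lemma 2.3 completes the proof. ∎

Part (b) is proved in Appendix B. It allows the sensor to observe the plant, and hence to receive feedback through it. The attackers on the first $m$ links keep that feedback from reaching the last relay in time.

The factor $\eta$ is paid once for the whole network, and not once for each hop. This is because the windows $\mathcal W_j$ overlap, so that relays forward information about a message before they can decode it.

Table 1 summarizes the exact thresholds obtained for networks with acknowledgments.

**Table 1.** Thresholds for the entropy $h$. The last column is for a path of $m$ identical links.

| Attack constraint | Relay memory | Threshold | Path |
|---|---|---|---|
| Long-run rate | Bounded | Minimum-cost flow $F_0$ | $\bar c\,(1-mw)^+$ |
| Long-run rate | Unrestricted | Generalized flow $F$ | $\bar c\,(1-w)^m$ |
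| Rate on every interval | Unrestricted | Minimum cut $F_{\rm cut}$ | $\bar c\,(1-w)$ |

## 6. Illustrative Examples

### 6.1. A Chain of Unequal Links

On a single path $(e_1,\dots,e_m)$, formula (3.1) gives
$$F=\min_{1\le j\le m}\ \bar c_{e_j}\prod_{i\ge j}(1-w_{e_i}).$$
Unlike a minimum cut, this depends on the order of the links. Take a secure link of rate $c$ and a much faster link with attack rate $w$, both without random losses. If the fast link comes first, then $F=c$. If it comes last, then $F=(1-w)c$, however fast it is. Additional bandwidth thus compensates for attacks on the same link or downstream of it, while a downstream link cannot shield an upstream bottleneck from its own attacker.

### 6.2. A Network with Three Paths

Take the measurement network of [1], with the actuator placed at its terminal node. Its paths are
$$s\to v_1\to d,\qquad s\to v_2\to v_4\to d,\qquad s\to v_3\to v_4\to d.$$
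If all links have the same parameters, then
$$F_0=\bar c\big[(1-2w)^++(1-3w)^+\big],\qquad F=\bar c\big[\gamma^2+\min\{\gamma,2\gamma^3\}\big],\qquad F_{\rm cut}=2\gamma\bar c.$$
For $w=0.4$, these values are $0.2\bar c$, $0.792\bar c$, and $1.2\bar c$. An optimal cut in (3.2) has $\theta_{v_1}=\theta_{v_4}=0.6$ and $\theta_{v_2}=\theta_{v_3}=0.36$.

The example plant of [1] has
$$A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad h=\log1.15\approx0.2016.$$
Let $c_e=1$ and $p_e=0.2$, with acknowledgments. By Theorem 3.2, the critical attack rate is approximately $0.621$. With bounded relays it is approximately $0.374$. The minimum cut would wrongly suggest that rates up to $0.874$ can be tolerated.

## 7. Conclusion

We characterized the noise-free linear plants that can be stabilized over a finite-rate multi-hop network with random losses, per-link attack rates, and acknowledgments. The threshold is a generalized maximum flow. Its primal solution gives the routes, and its dual solution gives the worst attack. We also found the threshold for bounded relays, and the best factor that can be guaranteed over all networks without acknowledgments when the flow is large.

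Some questions are not settled here. Theorem 4.1 leaves out the case $h=F_0$. Theorem 5.1 does not give the exact threshold of each individual network, and its codes are not computationally efficient. Our results also do not cover process noise, broadcast links, or a single attack budget shared among several links.

## Appendix A. Proof of Lemma 5.2

Number the nodes of the path $0,\dots,m$, and put $\bar D=\lceil D\rceil$. Start with $2^{\lfloor\nu D\rfloor+1}$ messages. The history of node $0$ is the message. The history of node $j\ge1$ is the list of words and erasures it has received from the slots of $\mathcal W_j$.

In slot $t\in\mathcal W_j$, node $j-1$ applies a function $f_{j,t}$ with values in $\{0,1\}^{b_j}$ to its history and sends the result. Choose these functions uniformly and independently at random.

Fix two different messages $\mu,\mu'$, a good pattern $l$, and an arbitrary pattern $l'$. Compare the runs $(\mu,l)$ and $(\mu',l')$. Let $t_0=-1$. For $j\ge1$, let $t_j$ be the first slot in which the outputs of $e_j$ differ, with $t_j=\bar D$ if there is none. The runs look the same to $d$ exactly when $t_m=\bar D$.

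Fix a vector $(t_1,\dots,t_m)$ with $t_m=\bar D$. Let $n_j$ be the number of slots $t\in\mathcal W_j$ with $t_{j-1}<t<t_j$ that are successful under $l$. For this vector to occur, $f_{j,t}$ must take the same value on two different histories in each of these slots. The histories depend only on the functions of earlier slots. Revealing the functions in order of time, we see that the vector occurs with probability at most $2^{-\sum_jb_jn_j}$.

Let $\zeta_j$ be the point of $[\eta,1]$ nearest to $t_j/(g_jD)$. Then $\zeta_0=\eta$ and $\zeta_m=1$. If $\zeta_j>\zeta_{j-1}$, then $\zeta_j>\eta$ and $\zeta_{j-1}<1$, and so
$$[\zeta_{j-1}g_{j-1}D,\ \zeta_jg_jD)\subset\mathcal W_j\cap[t_{j-1},t_j).$$
By (5.2) and $\gamma_{e_j}g_j=g_{j-1}$,
$$n_j\ge(1-p_{e_j})g_{j-1}D\,(\zeta_j-\zeta_{j-1})^+-\delta D-1.$$
This inequality is trivial when $\zeta_j\le\zeta_{j-1}$. Since $b_j(1-p_{e_j})g_{j-1}\ge\beta-1>0$, for large $D$ we obtain
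$$\sum_jb_jn_j\ge(\beta-1)(1-\eta)D-\frac D2-\sum_jb_j\ge\beta(1-\eta)D-2D.$$

Call $\mu$ *ambiguous* if, for some good $l$, some $l'$, and some $\mu'\ne\mu$, the two runs look the same to $d$. There are at most $2^{2m\bar D}$ pairs of patterns and at most $2^{m\bar D}$ vectors $(t_j)$. Hence, for large $D$, a given message is ambiguous with probability at most
$$2^{3m\bar D+\nu D+1-\beta(1-\eta)D+2D}\le2^{3m+1-D}\le\tfrac12.$$
For some choice of the functions, at least half of the messages are not ambiguous. These messages form the required code. ∎

## Appendix B. Proof of Theorem 5.1(b)

**Parameters.** By (5.1), the number $\gamma\eta$ solves $1-\psi+\psi\ln\psi=w$, and the left side of this equation is decreasing on $(0,1)$. Choose $\psi\in(\gamma\eta,1)$, $q>1$, and $\bar k\in\mathbb N$ such that
$$q\psi+\frac{q}{\bar k(q-1)}<\gamma(\eta+\epsilon).\tag{B.1}$$
Then $1-\psi+\psi\ln\psi<w$. Choose $m$ with $\gamma^m<\psi q^{-\bar k}$. None of these choices depends on $c$.

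Number the nodes $0,\dots,m+1$. The attack proceeds in epochs with horizons $T=T_i$, and uses only sufficiently large $i$.

**The first $m$ links.** Put $\tau_m=T$ and $\tau_{j-1}=\lceil\gamma\tau_j\rceil+T_{i-1}$, and jam link $j$ on $[\tau_{j-1},\tau_j)$. By Lemma 3.4, this attack lies in $\Pi_{0,w}$. Moreover, $\tau_0=\gamma^mT+o(T)$.

By induction on $j$, the history of node $j\le m$ at time $\tau_j$ is determined by the key and by the words sent by the sensor before time $\tau_0$. Since there are no acknowledgments, the words $X(0),\dots,X(T-1)$ sent by node $m$ do not depend on the failures of the last link from time $\tau_0$ onward.

**The last link.** Put $t_k=\lceil q^{k-\bar k}T\rceil$ for $0\le k\le\bar k$. Let $U_k$ be a random subset of $\{0,\dots,t_k-1\}$ that contains each $t$ independently with probability $\min\{1,\psi t_k/t\}$, read as $1$ for $t=0$. The attacker picks $k$ uniformly and jams the slots before $t_k$ that are outside $U_k$. All its draws are independent of each other, of the key, and of $x_0$. The jammed slots come after $\psi t_0>\tau_0$.

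There is one exception. The attacker skips this epoch on the last link if, for some $t\in[\psi t_k,T]$, the number of these slots before $t$ exceeds $wt-T_{i-1}$. With this rule the attack lies in $\Pi_{0,w}$.

The probability of skipping tends to zero. Indeed, the jamming probability is nondecreasing on $[0,t_k)$, and its average there tends to $1-\psi+\psi\ln\psi<w$. The claim follows from Hoeffding's inequality and a union bound over $t$.

**What a stabilizing protocol must convey.** Suppose that a protocol stabilizes a scalar plant with entropy $h$. Let $x_0$ be uniform on $[0,1)$, and let $Y_k$ consist of its first $\lfloor ht_k\rfloor$ binary digits. Let $Z$ consist of the key and the attacker's draws in earlier epochs. Then $X$ is a function of $(x_0,Z)$, and $U_k$ is independent of $(x_0,Z)$. Write $X_U=(X(t))_{t\in U}$.

Since $x(t)\to0$ almost surely, the probability that $|x(t_k)|>1$, given that $k$ was picked, tends to zero as $i\to\infty$. If the epoch is not skipped, the inputs before $t_k$ are a function of $(X_{U_k},U_k,Z)$. When $|x(t_k)|\le1$, these inputs locate $x_0$ to within $2^{-ht_k}$, which leaves at most three values for $Y_k$. Fano's inequality gives
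$$H(Y_k\mid X_{U_k},U_k,Z)=o(T).\tag{B.2}$$

**An entropy recursion.** For a fixed set $U$, put $\Phi_k(U)=H(X_U\mid Y_k,Z)$. Let $\varphi_k=\mathbb E\,\Phi_k(U_k)/t_k$, which lies in $[0,c]$. Since $Y_{k+1}$ determines $Y_k$,
$$\Phi_k(U)-\Phi_{k+1}(U)=I(Y_{k+1};X_U\mid Y_k,Z).$$
Together with (B.2), this yields
$$\mathbb E\,\Phi_k(U_{k+1})\ge t_{k+1}\varphi_{k+1}+h(t_{k+1}-t_k)-o(T).\tag{B.3}$$

Form $U'$ by keeping each element of $U_{k+1}$ independently with probability $t_k/t_{k+1}$. For $U'\subset U$, the chain rule and the fact that conditioning reduces entropy give
$$\Phi_k(U')\ge\sum_{t\in U'}H\big(X(t)\mid X_{U\cap[0,t)},Y_k,Z\big).$$
Taking expectations,
$$\mathbb E\,\Phi_k(U')\ge\frac{t_k}{t_{k+1}}\,\mathbb E\,\Phi_k(U_{k+1}).\tag{B.4}$$

On the other hand, a slot $t<t_k$ is no more likely to lie in $U'$ than in $U_k$. A slot $t\in[t_k,t_{k+1})$ lies in $U'$ with probability at most $\psi$. The function $\Phi_k$ is monotone and grows by at most $c$ for each added slot. Coupling the two sets therefore gives
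$$\mathbb E\,\Phi_k(U')\le t_k\varphi_k+c\psi(t_{k+1}-t_k).\tag{B.5}$$

Combining (B.3)–(B.5) and dividing by $t_k$, we obtain
$$\varphi_{k+1}+h(1-1/q)\le\varphi_k+c\psi(q-1)+o(1).$$
Sum over $0\le k<\bar k$, use $0\le\varphi_k\le c$, and let $i\to\infty$. By (B.1),
$$h\le c\Big(q\psi+\frac{q}{\bar k(q-1)}\Big)<c\gamma(\eta+\epsilon)=(\eta+\epsilon)F.$$
This proves the claim. ∎
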